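# Exact Convergence Rates of Near-Sparse Multiple Kernel Learning with Correlated Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case convergence rates of multiple kernel learning (MKL) when the component norms of the truth decay polynomially and the incoherence of a set $I$ of kernels may be as small as $|I|^{-b}$. Suzuki, Tomioka and Sugiyama introduced this model and compared regularizers in it through upper bounds. We give upper and lower bounds that match up to logarithmic factors for block-$\ell_1$, block-$\ell_2$ and elastic-net MKL, and for the best symmetric convex regularizer. The lower bounds hold even if an oracle chooses the regularizer after seeing the data. The effect of $b$ saturates at $b=1$. The elastic net can beat both of its endpoints by a power of the sample size, but the region where it does so shrinks as the correlation grows. Finally, the minimax rate does not depend on $b$, and a two-stage estimator built from convex programs of polynomial size attains it up to logarithmic factors.

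## 1 Introduction

Multiple kernel learning fits a sum of functions from several reproducing kernel Hilbert spaces (RKHSs) and lets a regularizer decide how much each kernel contributes (Lanckriet et al., 2004; Bach et al., 2004). Its theory is well developed for well-conditioned problems. Optimal rates for a sparse truth were obtained by Koltchinskii and Yuan (2010), Raskutti et al. (2012) and Suzuki and Sugiyama (2013). Dense regularizers were analyzed by Kloft and Blanchard (2012) and Suzuki (2011). Yuan and Zhou (2016) found the minimax rate for an approximately sparse truth. These rates are stated with an incoherence or restricted eigenvalue constant bounded away from zero, or with independent components.

The usual motivation for the elastic net, however, is correlation (Zou and Hastie, 2005). Suzuki, Tomioka and Sugiyama (2011), hereafter STS, proposed a model that quantifies it. The $m$-th component has norm $O(m^{-\beta})$, a set $I$ of kernels has incoherence at least of order $|I|^{-b}$, and there are $n^\tau$ kernels. Comparing three upper bounds, they concluded that block-$\ell_2$ MKL is best for small $\tau$, and that the elastic net is favored by large $b$ and moderate $\beta$. To our knowledge, no lower bounds that depend on $b$ have been proved for this model.

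In linear regression, correlation is known to slow down the Lasso (Dalalyan et al., 2017; Bellec, 2018) and coordinate-separable estimators (Zhang et al., 2017). Pathak and Ma (2024) showed that even the oracle-tuned Lasso can be suboptimal in parameter error. These results do not give the rates of MKL, where one penalty must both select kernels and smooth within each of them.

This paper has three main results.

- We find the exact exponents of block-$\ell_1$, block-$\ell_2$ and elastic-net MKL, and of the best symmetric convex regularizer. Under the assumption of STS they depend on $b$ only through $\min\{b,1\}$. We also solve a weaker version of the assumption in which every $b>0$ matters.
- We characterize when the elastic net is polynomially faster than both endpoints. This region grows with $\beta$ and shrinks with $b$. Under the assumption of STS, block-$\ell_2$ MKL is slower than block-$\ell_1$ MKL for every $\tau$.
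- We construct an estimator whose rate is minimax and free of $b$. For any $b>0$, symmetric convex MKL has the minimax exponent only when it achieves the exponent of a single kernel.

Thus the cost of correlation in this model comes from the form of the regularizer, and the elastic net does not remove it.

## 2 Preliminaries

### 2.1 Formulation

We observe $n$ i.i.d. pairs $(x_i,y_i)$ with input distribution $\Pi$, and are given kernels $k_1,\dots,k_M$ with RKHSs $\mathcal H_1,\dots,\mathcal H_M$. We write $f$ both for $(f_1,\dots,f_M)$ and for $\sum_m f_m$. An MKL estimator is

$$
\hat f\in\arg\min_f\ \frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\Psi(\|f_1\|_{\mathcal H_1},\dots,\|f_M\|_{\mathcal H_M}).\tag{1}
$$

We consider four families of regularizers. The family $\mathrm{cvx}$ contains all proper convex $\Psi:[0,\infty)^M\to(-\infty,\infty]$ that are nondecreasing in each coordinate and invariant under permutations. It includes block-$\ell_p$ penalties with $p\ge1$, sorted $\ell_1$ penalties, their constrained versions, and

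$$
\lambda_1\sum_m\|f_m\|_{\mathcal H_m}+\lambda_2\sum_m\|f_m\|_{\mathcal H_m}^p\qquad(\lambda_1,\lambda_2\ge0,\ 1\le p\le2).\tag{2}
$$

The elastic-net family $\mathrm{en}$ is (2) with $p=2$. Its subfamilies $\ell_1$ and $\ell_2$ have $\lambda_2=0$ and $\lambda_1=0$, respectively.

### 2.2 Notations and Assumptions

The norm of $L_2(\Pi)$ is $\|\cdot\|$. The empirical norm and inner product are $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$, and $\|f\|_{\ell_1}=\sum_m\|f_m\|_{\mathcal H_m}$. Let $\Sigma_m$ and $\hat\Sigma_m$ be the population and empirical non-centered covariance operators on $\mathcal H_m$, with decreasing eigenvalues $\mu_{k,m}$ and $\hat\mu_{k,m}$.

For an index set $I$, put $f_I=\sum_{m\in I}f_m$ and

$$
\kappa(I)=\inf_f\frac{\|f_I\|^2}{\sum_{m\in I}\|f_m\|^2},\qquad
\rho(I)=\sup_f\frac{\langle f_I,f_{I^c}\rangle_{L_2(\Pi)}}{\|f_I\|\,\|f_{I^c}\|},
$$

with $\rho(I)=0$ if $I^c$ is empty. We keep the labels that STS use for the assumptions.

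- **(A1)** $\mathrm E[Y|X]=\sum_m f_m^*(X)$. The noise $\epsilon=Y-f^*(X)$ satisfies $|\epsilon|\le L$ and has conditional variance bounded below.
- **(A2)** Each $\mathcal H_m$ is separable and $\sup_xk_m(x,x)<1$.
- **(A3, A4)** $f_m^*=\Sigma_m^{1/2}g_m^*$ with $\|g_m^*\|_{\mathcal H_m}\le C_1r_m$, where $r_m=\|f_m^*\|_{\mathcal H_m}$.
- **(A5)** $\mu_{k,m}\le C_2k^{-1/s}$, where $0<s<1$.
- **(A7)** After a relabeling unknown to the learner, $r_1\ge\dots\ge r_M>0$ and $r_m\le \bar r_m:=C_3m^{-\beta}$, where $\beta>1$.
- **(A8)** $(1-\rho(I)^2)\kappa(I)\ge C_4|I|^{-b}$ for every nonempty $I$, where $b>0$.
- **(A9)** $M=\lceil n^\tau\rceil$.

We take $0<\tau<1$. The near-sparse elastic-net theorem of STS has $\tau<1/3$. Their proofs use only the following part of (A8), which we treat as well.

- **(A8′)** The inequality in (A8) holds for $I=\{1,\dots,k\}$, $1\le k\le M$, in the labeling of (A7).

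The positive constants $c,C$ and the relation $\asymp$ depend only on the parameters in these assumptions. Throughout, $n$ is sufficiently large.

## 3 Convergence Rate of Convex MKL

### 3.1 Saturation of the Incoherence Exponent

By the definitions of $\rho$ and $\kappa$,

$$
\|f\|^2\ge(1-\rho(I)^2)\|f_I\|^2\ge(1-\rho(I)^2)\kappa(I)\sum_{m\in I}\|f_m\|^2 .
$$

Thus, as STS observed, (A8′) gives

$$
\sum_{m\le k}\|f_m\|^2\le C_4^{-1}k^b\|f\|^2\qquad(1\le k\le M).\tag{3}
$$

But (A8) also applies to singletons, where it gives

$$
\|f_m\|^2\le C_4^{-1}\|f\|^2\qquad(1\le m\le M).\tag{4}
$$

Summing (4) yields (3) with $b=1$. The near-sparse elastic-net theorem of STS requires $b>1+2\beta(1-s)/s$, so its whole range lies beyond this point.

**Convention.** Under (A8), replace $b$ by $\min\{b,1\}$ in all formulas below. Under (A8′), leave $b$ unchanged.

### 3.2 Matching Upper and Lower Bounds

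Put $a=2\beta+b-1$, $\theta=(1+b)/2$ and $\nu_0=1+s(\theta-\beta)$. Define

$$
\gamma_H(\nu)=\max\Big\{\frac{2(1-\nu\tau)}{2+s},\ \frac{2a}{(2+s)a+2\nu}\Big\},
$$

$$
\gamma_T=\max\Big\{1-(1+bs)\tau,\ \frac{a(1-(1-s)\tau)}{a+2s\theta},\ \frac{a}{a+2\theta}\Big\}.
$$

The first exponent comes from noise fitted within the leading kernels, and the second from noise fitted by the remaining ones. For $F\in\{\ell_1,\mathrm{en},\mathrm{cvx}\}$ let

$$
\gamma_F=\min\{\gamma_H(\nu_F),\gamma_T\},
$$

where

$$
\nu_{\ell_1}=\max\{\nu_0,s\theta\},\qquad
\nu_{\rm en}=\max\{\nu_0,\min(1,\theta/\beta)\},\qquad
\nu_{\rm cvx}=\max\{\nu_0,0\}.
$$

Finally, with $\omega=s(\theta-\beta)_+$, let

$$
\gamma_{\ell_2}=\max\Big\{\frac{2(1-\tau-\omega\tau)}{2+s},\ \frac{2a(1-\tau)}{(2+s)a+2\omega}\Big\}.
$$

**Theorem 1.** *Assume (A1–A5), (A7), (A9), and either (A8) or (A8′). Each family $F\in\{\ell_1,\ell_2,\mathrm{en},\mathrm{cvx}\}$ contains a regularizer of the form (2), depending only on $(n,s,\beta,b,\tau)$, for which*

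$$
\|\hat f-f^*\|^2\le Cn^{-\gamma_F}\log^7n
$$

*with probability at least $1-n^{-1}$.*

**Theorem 2.** *For each of the four families and each version of the incoherence assumption, there is a sequence of problems with the following property. The assumptions of Theorem 1 hold with constants independent of $n$, and with probability tending to one,*

$$
\|\hat f-f^*\|^2\ge cn^{-\gamma_F}
$$

*simultaneously for all regularizers in $F$ and all minimizers $\hat f$ of (1).*

Because it holds simultaneously, Theorem 2 covers cross-validation and any other way of choosing the regularizer. The two theorems give the following comparison.

**Corollary 3.** *Under (A8):*

1. *$\gamma_{\ell_1}>\gamma_{\ell_2}=2(1-\tau)/(2+s)$.*
2. *$\gamma_{\rm en}>\gamma_{\ell_1}$ if and only if $\beta s>1$ and at least one of the following holds:*
$$
\beta s>1+b(1-s),\qquad\tau<\frac{s(\beta-1)}{(1-s)\{a+s(\beta+b)\}}.\tag{5}
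$$
3. *If $\beta s\le1$, then $\gamma_{\ell_1}=\gamma_{\rm en}=\gamma_{\rm cvx}$.*

*Parts 2 and 3 also hold under (A8′).*

Under (A8), both endpoints are slow on the same sequence of problems (Remark A.1). This confirms the central prediction of STS that the elastic net can improve on both. The location of the improvement differs from their prediction: both conditions in (5) become easier as $\beta$ increases and harder as $b$ increases. Their upper bounds are not contradicted, but they are too loose to rank the methods, as Table 1 illustrates.

**Table 1.** Exponents under (A8) with nominal $b=10$, $s=1/2$ and $\tau=0.1$. Larger is faster. The exponents of STS are in parentheses; their block-$\ell_2$ bound diverges here.

| | $\ell_2$ | $\ell_1$ | elastic net | best convex | minimax |
|---|---|---|---|---|---|
| $\beta=2$ | 0.720 | 0.760 (0.433) | 0.760 (0.478) | 0.760 | 0.780 |
| $\beta=4$ | 0.720 | 0.762 (0.486) | 0.780 (0.526) | 0.800 | 0.800 |

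## 4 Minimax Rate and a Two-Stage Estimator

We now remove the dependence on $b$. Split the sample into two halves. For simplicity of notation let each have size $n$, and put $v=n^{-1/2}\log^2n$.

**Stage 1.** On the first half, for each $m$, choose $w_1,\dots,w_n\in\mathcal H_m$ to minimize

$$
J_m(w)=\frac1{n^2}\sum_i\|w_i\|_{\mathcal H_m}^2+\max_{m'}\Big\|\frac1n\sum_iw_i\otimes k_{m'}(x_i,\cdot)-\mathbf 1_{\{m'=m\}}\hat\Sigma_m\Big\|_{\rm HS}^2 ,
$$

where HS denotes the Hilbert–Schmidt norm. Set

$$
z_m=\Big\|\frac1n\sum_iy_iw_i\Big\|_{\mathcal H_m},\qquad N_m=\Big\lfloor\Big(\frac{z_m}{2v}\Big)^{2s/(2+s)}\Big\rfloor .
$$

**Stage 2.** On the second half, let $\hat P_m$ project onto the top $N_m$ eigenvectors of $\hat\Sigma_m$, or onto its range if the rank is smaller. Put $t_m=(N_m+1)^{-(1-s)/(2s)}$, and let $\tilde f$ minimize

$$
\|y-f\|_n^2+v\sum_mt_m\|(\mathrm{Id}-\hat P_m)f_m\|_{\mathcal H_m}+v^2\|f\|_{\ell_1}^2 .
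$$

In both stages the unknowns can be restricted to the spans of the kernel sections at the sample points. The resulting problems are second-order cone programs of size polynomial in $n$ and $M$. The only model parameter they use is $s$.

Stage 1 is an operator-valued version of the debiasing idea of Zhang and Zhang (2014) and Javanmard and Montanari (2014). Leaving selected directions unpenalized follows Zhang (2009). For linear models, (4) bounds the diagonal of the inverse covariance matrix, a condition that Pathak and Ma (2024) used for parameter estimation.

Define

$$
\gamma_*=\frac2{2+s}-\Big(1-\frac{2\beta s}{2+s}\Big)_+\min\Big\{\tau,\frac1{2\beta}\Big\}.
$$

**Theorem 4.** *Under (A1–A5) and (A7–A9), for any $b>0$, with probability at least $1-n^{-1}$,*

$$
\|\tilde f-f^*\|^2\le Cn^{-\gamma_*}\log^5n .
$$

*Conversely, for suitable fixed constants in these assumptions, every estimator has squared error at least $cn^{-\gamma_*}$ with probability at least $1/8$ on some problem that satisfies them.*

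The converse is a standard argument. For large $\tau$, $\gamma_*$ agrees with the exponent that Yuan and Zhou (2016) found for well-conditioned problems. The new point is that this exponent remains attainable, and efficiently so, under (A8).

**Corollary 5.** *Under (A8), $\gamma_{\rm cvx}<\gamma_*$ unless $\gamma_{\rm cvx}=2/(2+s)$. For $\tau\ge1/2$,*

$$
\gamma_{\rm cvx}=\min\Big\{\frac2{2+s},\frac{2\beta+b-1}{2(\beta+b)}\Big\},\qquad
\gamma_*=\min\Big\{\frac2{2+s},\frac{2\beta-1}{2\beta}\Big\}.
$$

For $\tau\ge1/2$, the barrier $(2\beta+b-1)/(2(\beta+b))$ also applies to estimators that add empirical norms $\|f_m\|_n$ to the penalty with a common weight. These include the estimators of Raskutti et al. (2012) and Suzuki and Sugiyama (2013); see Remark A.2.

## 5 Conclusions

We obtained three results on near-sparse MKL with correlated kernels.

1. The exponents of the three standard methods and of the best symmetric convex regularizer are exact. Under (A8) they saturate at $b=1$.
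2. The elastic net improves the exponent of block-$\ell_1$ MKL only if $\beta s>1$, and correlation reduces the region of improvement.
3. Estimating the sizes of the components first removes the polynomial cost of correlation.

These are worst-case statements, and we have not optimized the logarithmic factors. Theorem 4 uses (4), so it leaves open what can be computed efficiently under (A8′) alone.

## Appendix A. Proofs of the Results in Section 3

We use two lemmas, proved in Appendix B. "With high probability" means with probability at least $1-n^{-2}$.

**Lemma 6.** *Let $1\le p\le2$, $\Delta_m\in\mathcal H_m$ and $h_m=\|\Delta_m\|_{\mathcal H_m}$. Then*

$$
\|f_m^*+\Delta_m\|_{\mathcal H_m}^p-r_m^p\ \ge\ \tfrac19h_m^2(\bar r_m+h_m)^{p-2}-2\bar r_m^{\,p-1}\min\{3\bar r_m,C_1\|\Delta_m\|\}.
$$

The next lemma needs no incoherence assumption. Consequently, correlation enters our upper bounds only through the bias.

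**Lemma 7.** *Fix integers $N_m\ge0$, and define $\hat P_m$ and $t_m$ as in Stage 2. With high probability, for all $f$ and $m$,*

$$
\|f\|^2\le2\|f\|_n^2+Cv^2\|f\|_{\ell_1}^2,\tag{6}
$$

$$
\langle\epsilon,f\rangle_n\le C\sqrt{\tfrac{\log n}n}\Big[\Big(\sum_mN_m\Big)^{1/2}\|f\|_n+\sum_m\Big(t_m+\sqrt{\tfrac{\log n}n}\Big)\|(\mathrm{Id}-\hat P_m)f_m\|_{\mathcal H_m}\Big],\tag{7}
$$

$$
\|(\mathrm{Id}-\hat P_m)f_m^*\|_{\mathcal H_m}\le Cr_m\{(N_m+1)^{-1/(2s)}+v\}.\tag{8}
$$

### A.1 The Effective Dimension

For an error level $\delta\in(0,1)$ put

$$
d=\min\{M,\delta^{-2/a}\},\qquad W=d^{2\theta},\qquad\Lambda_1=\delta d^{-\theta},\qquad\Lambda_2=\delta d^{-(\theta-\beta)_+}.
$$

Since $a/2=\beta+\theta-1$,

$$
\delta\le k^{1-\beta-\theta}\quad(1\le k\le d),\qquad\text{with equality at }k=d\text{ if }d<M.\tag{9}
$$

Assign to each family the following parameters in (2).

| $F$ | $\lambda_1$ | $\lambda_2$ | $p$ |
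|---|---|---|---|
| $\ell_1$ | $\Lambda_1$ | $0$ | $2$ |
| $\ell_2$ | $0$ | $\Lambda_2$ | $2$ |
| en | $\Lambda_1$ | $\Lambda_2$ | $2$ |
| cvx | $\Lambda_1$ | $\Lambda_2$ | $1+\min(1,\theta/\beta)$ |

With these values let $\alpha_F(k)=\lambda_1k^\beta+\lambda_2k^{(2-p)\beta}$. For $F\ne\ell_2$,

$$
\max_{1\le k\le d}k\,\alpha_F(k)^{-s}\asymp H_F:=\delta^{-s}d^{\nu_F}.\tag{10}
$$

Indeed, up to constants the function being maximized is a piecewise power of $k$. For $\ell_1$ and cvx its maximum is at $k=1$ or $k=d$. For en it is at the breakpoint $d^{\min(1,\theta/\beta)}$ or at $d$. For cvx we have $\alpha_F(k)\asymp\delta k^{\beta-\theta}$ at the maximizing point.

Let

$$
T=\min(M,W)^{1-s}W^s=\min\{M^{1+bs},\ M^{1-s}\delta^{-4s\theta/a},\ \delta^{-4\theta/a}\}.
$$

The *effective dimension* is $\mathcal N_F(\delta)=H_F+T$ for $F\ne\ell_2$, and $\mathcal N_{\ell_2}(\delta)=M\Lambda_2^{-s}$. It is nonincreasing in $\delta$.

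Write $\delta^2=n^{-\gamma}$ and compare exponents of $n$. The equations $H_F\asymp n\delta^2$, $T\asymp n\delta^2$ and $M\Lambda_2^{-s}\asymp n\delta^2$ have the solutions $\gamma_H(\nu_F)$, $\gamma_T$ and $\gamma_{\ell_2}$, respectively. Hence

$$
\mathcal N_F(\delta)\asymp n\delta^2\qquad\text{at }\delta^2=n^{-\gamma_F}.\tag{11}
$$

Since $0<\gamma_F\le2/(2+s)$, both $d$ and $n\delta^2$ grow polynomially at this $\delta$.

### A.2 Proof of Theorem 1

Take $\delta^2=n^{-\gamma_F}\log^3n$ and the parameters above. Then $\mathcal N:=\mathcal N_F(\delta)\le Cn\delta^2/\log^3n$. Put $\bar\delta=\delta\log^2n$. For $\Delta=(\Delta_m)$ with $h_m=\|\Delta_m\|_{\mathcal H_m}$, define

$$
Q(\Delta)=\|\Delta\|_n^2+\sum_mh_m^2\{\lambda_1(\bar r_m+h_m)^{-1}+\lambda_2(\bar r_m+h_m)^{p-2}\}.
$$

We work on the event of Lemma 7, with the deterministic $N_m$ chosen in Step 3. Steps 1–3 hold uniformly over $\Delta$ with $Q(\Delta)\le\bar\delta^2$.

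*Step 1: the population norm.* For $F\ne\ell_2$, let $J=\{m\le d:h_m\le\bar r_m\}$. For $\ell_2$, let $J$ contain all indices. By (9),

$$
\Lambda_1\sum_{d<m\le M}\bar r_m\le C\delta^2.\tag{12}
$$

Together with the definition of $Q$, this gives

$$
\sum_{m\in J}\alpha_F(m)h_m^2\le C\bar\delta^2,\qquad\Lambda_1\sum_{m\notin J}h_m\le C\bar\delta^2.\tag{13}
$$

Also $\delta^2/\Lambda_2\le\delta^2/\Lambda_1\le d^{1-\beta}$ by (9). For $F\neq\ell_2$ it follows that $\|\Delta\|_{\ell_1}\le C\log^4n$. For $\ell_2$ we have $M\le\mathcal N\le Cn\delta^2$, so

$$
\|\Delta\|_{\ell_1}^2\le M\bar\delta^2/\Lambda_2\le Cn\bar\delta^2d^{1-\beta}.
$$

In both cases $v\|\Delta\|_{\ell_1}=o(\bar\delta)$. Thus (6) gives $\|\Delta\|\le2\bar\delta$.

*Step 2: the bias.* For each family, $\lambda_1+\lambda_2m^{-(p-1)\beta}\le2\delta\min(m,d)^{-\theta}$. By (3) and Cauchy–Schwarz, every dyadic block satisfies

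$$
\sum_{k\le m<2k}m^{-\theta}\|\Delta_m\|\le C\|\Delta\|.
$$

Summing over the blocks up to $d$ and using (12) beyond $d$, we obtain

$$
\sum_m(\lambda_1+\lambda_2\bar r_m^{\,p-1})\min\{3\bar r_m,C_1\|\Delta_m\|\}\le C\delta\bar\delta\log n+C\delta^2=o(\bar\delta^2).\tag{14}
$$

*Step 3: the noise.* For $\ell_2$, take $N_m=\lfloor\Lambda_2^{-s}\rfloor$. Otherwise take

$$
N_m=\big\lfloor\max\{\mathbf 1_{\{m\le d\}}\alpha_F(m)^{-s},\,N_0\}\big\rfloor,\qquad N_0=\Big(\frac{\log^2n}{n\Lambda_1^2}\Big)^{s/(1-s)}.
$$

In the latter case $n\Lambda_1^2=n\delta^2/W\ge c(T/W)\log^3n$, so $N_0=o(1)\max(1,W/M)^s$. If $M\ge W$, then $\lfloor N_0\rfloor=0$. If $M<W$, then $MN_0\le T$. Moreover, $\sum_{m\le d}\alpha_F(m)^{-s}\le CH_F\log n$ by (10). For all four families, therefore,

$$
\sum_mN_m+\sum_{m\in J}\alpha_F(m)^{-s}\le C\mathcal N\log n .
$$

By construction, $t_m^2\le\alpha_F(m)^{1-s}$ for $m\in J$, and $t_m\le\sqrt n\,\Lambda_1/\log n$ for $m\notin J$. Apply (7) and (13), using Cauchy–Schwarz on $J$:

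$$
\langle\epsilon,\Delta\rangle_n\le C\bar\delta\sqrt{\mathcal N/n}\,\log n+\frac{C\bar\delta^2}{\sqrt{\log n}}+\frac{C\log n}n\|\Delta\|_{\ell_1}=o(\bar\delta^2).\tag{15}
$$

*Step 4: localization.* Suppose $Q(\hat f-f^*)>\bar\delta^2$. By continuity, some $\Delta=t(\hat f-f^*)$ with $0<t<1$ has $Q(\Delta)=\bar\delta^2$. By convexity, the objective at $f^*+\Delta$ is at most its value at $f^*$.

Apply Lemma 6 to both terms of the penalty. It shows that $Q(\Delta)/9$ is at most twice the sum of the left sides of (14) and (15). That sum is $o(\bar\delta^2)$, a contradiction. Hence $Q(\hat f-f^*)\le\bar\delta^2$, and Step 1 gives $\|\hat f-f^*\|^2\le4\bar\delta^2$. ∎

### A.3 Proof of Theorem 2

The example has two parts. A negatively correlated group forces the penalty to be weak, and an independent group then overfits. These roles correspond to the large signal bias and the noise barrier of Bellec (2018). Negatively spiked covariances also appear in the computational lower bounds of Kelner et al. (2024).

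*Step 1: the construction.* Let $\delta^2=n^{-\gamma_F}$. By (10) and (11), we can choose $K\in[1,M]$ and $\alpha\le2$ with

$$
K\alpha^{-s}\ge cn\delta^2\tag{16}
$$

in one of the following ways.

- **(i)** If $F=\ell_2$, take $K=M$ and $\alpha=\Lambda_2$.
- **(ii)** If $F\ne\ell_2$ and $H_F\ge T$, take $K\le d$ attaining (10) up to a constant. For $\ell_1$ and en, take $\alpha=\alpha_F(K)$. For cvx, take $K\in\{1,d\}$ and $\alpha=\delta K^{\beta-\theta}$.
- **(iii)** If $F\ne\ell_2$ and $H_F<T$, take $K=\min(M,W)\ge d$ and $\alpha=K/W$.

Put $N=\lceil n\delta^2/K\rceil$ and $\mu=(N+1)^{-1/s}/9$. Then $\mu\ge c\alpha$ by (16). Also $d=o(n\delta^2)$, by (11) and the bounds $T\ge d^{1+bs}$ and $M\Lambda_2^{-s}\ge d\delta^{-s}$.

Partition the indices and prescribe the norms as follows.

| group | size | $r_m$ |
|---|---|---|
| $\{1\}$ | $1$ | $1$ |
| $S$ | $2\lfloor d/10\rfloor$ | $2d^{-\beta}$ |
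| $B$ | $2\lfloor d/10\rfloor$ | $d^{-\beta}$ |
| $V$ | $\lceil K/5\rceil$ | $K^{-\beta}/4$ |
| the rest | at most $M$ | $M^{-\beta}$ |

The input $X$ consists of signs $\xi_m$ for $m\le M$, and $\xi_{mj}$ for $m\in V$, $j\le N$. They are independent and uniform, except within $B$. With probability $q=|B|^{-b}$, the signs in $B$ are independent and uniform too. Otherwise they are uniform among the sign vectors with sum zero.

The kernel $k_m$ has feature map $\xi_m/3$ for $m\notin V$, and

$$
(\xi_m/3,\ \sqrt\mu\,\xi_{m1},\dots,\sqrt\mu\,\xi_{mN})\qquad\text{for }m\in V.
$$

Let $f_m^*=r_m\xi_m/3$, and let $\epsilon$ be an independent uniform sign. Then (A1–A5) hold with $C_1=3$ and $C_2=1$. At most $Ct^{-1/\beta}$ norms are at least $t$, so (A7) holds after sorting.

*Step 2: incoherence.* Let $u$ be the normalized all-ones vector on $B$. The covariance of $(\xi_m)_{m\in B}$ is $c_B(\mathrm{Id}-\vartheta uu^\top)$, where $1\le c_B\le2$ and $c_B(1-\vartheta)=q$.

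Let $x=|I\cap B|/|B|$. If $x=0$, then $(1-\rho(I)^2)\kappa(I)=1$. Otherwise $\kappa(I)=c_B(1-\vartheta x)$. The only possible nonzero canonical correlation is between the sums of the signs in $B\cap I$ and in $B\setminus I$. Computing it gives

$$
1-\rho(I)^2=\frac{1-\vartheta}{(1-\vartheta x)(1-\vartheta+\vartheta x)}.
$$

Therefore

$$
(1-\rho(I)^2)\kappa(I)\ge\frac q{q+x}=\frac1{1+|I\cap B|\,|B|^{b-1}}.
$$

For $b\le1$ this is at least $|I|^{-b}/2$, so (A8) holds. The example with $b=1$ also satisfies (A8) for every larger exponent, as the convention requires.

For arbitrary $b$, an initial segment of the sorted indices that meets $B$ contains $S$. It thus has $|I|\ge|B|$, and (A8′) holds with $C_4=1/2$.

*Step 3: three events.* Fix a small $\eta>0$. The constants below do not depend on $\eta$. With probability tending to one, the following hold.

- **(E1)** $\|f\|_n\le C\|f\|$ for every $f$.
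- **(E2)** $|\langle\epsilon,f\rangle_n|\le\eta\delta\|f\|$ for every $f$ supported on $\{1\}\cup B$.
- **(E3)** At least $|V|/24$ indices $m\in V$ satisfy $Z_m:=\sum_j\langle\epsilon,\xi_{mj}\rangle_n^2\ge N/(2n)$.

For (E1), note that $X$ has $O(n)$ coordinates. A balanced sign vector can be generated by a random perfect matching with opposite random signs on each pair. Hence $X$ is sub-Gaussian with an absolute constant. A matrix with $n$ independent such rows and $O(n)$ columns has operator norm $O(\sqrt n)$ with probability tending to one (Vershynin, 2012, Theorem 5.39 and Remark 5.40). This proves (E1) for coefficient vectors orthogonal to $u$, on which the covariance is at least the identity.

The remaining direction $\zeta=q^{-1/2}\langle u,\xi\rangle$ is orthogonal to these functions in $L_2(\Pi)$. It has $\mathrm E\zeta^2=1$ and $\mathrm E\zeta^4\le3/q$. Since $nq\ge n\delta^2\to\infty$, Chebyshev's inequality gives $\|\zeta\|_n\le2$ with probability tending to one. This completes (E1).

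For (E2), expand in an orthonormal basis. The squared supremum of $\langle\epsilon,f\rangle_n/\|f\|$ has mean $(|B|+1)/n=o(\delta^2)$, so Markov's inequality applies.

For (E3), the $Z_m$ are i.i.d. with mean $N/n$ and variance at most $2N/n^2$. The Paley–Zygmund and Chebyshev inequalities give

$$
P(Z_m\ge N/(2n))\ge\max\{1/12,\,1-8/N\}.
$$

Since $N|V|\to\infty$, every subsequence has a further subsequence on which $|V|\to\infty$, or on which $|V|$ is bounded and $N\to\infty$. In either case (E3) follows.

From now on assume (E1–E3). Suppose that some regularizer in $F$ has a minimizer $\hat f$ for which $\Delta=\hat f-f^*$ satisfies $\|\Delta\|\le\eta\delta$. We derive a contradiction.

*Step 4: optimality.* Let $G_m=n^{-1}\sum_i(\epsilon_i-\Delta(x_i))k_m(x_i,\cdot)$. The first-order condition says that $(2G_m)_m$ is a subgradient of the penalty at $\hat f$. So $\hat f$ maximizes $\sum_m\langle G_m,f_m\rangle_{\mathcal H_m}$ among all $f$ with the same penalty. Rotating one block, or exchanging the norms of two blocks, gives

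$$
\langle G_m,\hat f_m\rangle_{\mathcal H_m}=\|G_m\|_{\mathcal H_m}\|\hat f_m\|_{\mathcal H_m},\tag{17}
$$

$$
\|\hat f_m\|_{\mathcal H_m}<\|\hat f_{m'}\|_{\mathcal H_{m'}}\ \Longrightarrow\ \|G_m\|_{\mathcal H_m}\le\|G_{m'}\|_{\mathcal H_{m'}}.\tag{18}
$$

*Step 5: the penalty is weak.* Let $(A,k)$ be $(\{1\},1)$ or $(B,d)$, and again write $h_m=\|\Delta_m\|_{\mathcal H_m}$. The groups are mutually orthogonal, and the covariance of the signs in $A$ is at least $k^{-b}\,\mathrm{Id}$. By (9),

$$
\sum_{m\in A}h_m^2\le9k^b\eta^2\delta^2\le9\eta^2k^{1-2\beta}.
$$

Thus at least half of the indices in $A$ have $\|\hat f_m\|_{\mathcal H_m}\ge k^{-\beta}/2$. On the other hand, $\|\hat f_A\|\le\|f_A^*\|+\eta\delta\le Ck^{-a/2}$. By (17), (E1) and (E2),

$$
\sum_{m\in A}\|G_m\|_{\mathcal H_m}\|\hat f_m\|_{\mathcal H_m}=\langle\epsilon-\Delta,\hat f_A\rangle_n\le C\eta\delta k^{-a/2}.
$$

So for each $k\in\{1,d\}$ there is an index $m'$ with

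$$
\|\hat f_{m'}\|_{\mathcal H_{m'}}\ge k^{-\beta}/2,\qquad\|G_{m'}\|_{\mathcal H_{m'}}\le C\eta\delta k^{-\theta}.\tag{19}
$$

For an elastic net with arbitrary parameters $\lambda_1,\lambda_2$, a nonzero block has $\|G_m\|_{\mathcal H_m}=\lambda_1/2+\lambda_2\|\hat f_m\|_{\mathcal H_m}$. In that case (19) implies

$$
\lambda_1\le C\eta\Lambda_1,\qquad\lambda_2\le C\eta\Lambda_2.\tag{20}
$$

*Step 6: the group $V$ overfits.* By orthogonality and (E1),

$$
\sum_{m\in V}\Big(\|\Delta_m\|^2+\sum_j\langle\Delta,\xi_{mj}\rangle_n^2\Big)\le C\eta^2\delta^2.
$$

By (E3), we can fix $m\in V$ whose summand is at most $C\eta^2\delta^2/K$ and for which $Z_m\ge\delta^2/(2K)$. Let $G_m'$ consist of the last $N$ feature coordinates of $G_m$, which are $\sqrt\mu\,\langle\epsilon-\Delta,\xi_{mj}\rangle_n$. Since $\mu\ge c\alpha$, for small $\eta$ we have

$$
\|G_m'\|_{\mathcal H_m}\ge c\delta\sqrt{\alpha/K},\qquad h_m\le\frac{\|\Delta_m\|}{\sqrt\mu}\le\frac{C\eta\delta}{\sqrt{\alpha K}}.\tag{21}
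$$

If $\hat f_m\ne0$, then (17) gives $G_m=\hat\alpha\hat f_m$ for some $\hat\alpha\ge0$. The last $N$ coordinates of $f_m^*$ vanish, so (21) implies

$$
\hat\alpha\ge c\alpha/\eta.\tag{22}
$$

We now treat the three cases of Step 1, with $\eta$ small enough.

In case (i), $G_m=\lambda_2\hat f_m$. Thus $\hat f_m\neq0$, and $\hat\alpha=\lambda_2\le C\eta\alpha$ by (20). This contradicts (22).

In case (ii), (9) gives $\|\Delta_m\|\le C\eta\delta K^{-1/2}\le C\eta K^{-\beta}$. The first coordinate of $\hat f_m$ therefore shows that $\|\hat f_m\|_{\mathcal H_m}\ge K^{-\beta}/8$.

- For $\ell_1$ and en, (20) yields $\hat\alpha\le4\lambda_1K^\beta+\lambda_2\le C\eta\alpha$.
- For cvx, (21) and (9) give $h_m^2\le C\eta^2\delta K^{\theta-\beta-1}\le C\eta^2K^{-2\beta}$. So $\|\hat f_m\|_{\mathcal H_m}<K^{-\beta}/2$. Then (18) and (19) with $k=K$ yield $\hat\alpha\le C\eta\delta K^{\beta-\theta}=C\eta\alpha$.

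Both bounds contradict (22).

In case (iii), (21) and (9) give $h_m\le C\eta\delta d^\theta/K\le C\eta d^{-\beta}$. So $\|\hat f_m\|_{\mathcal H_m}<d^{-\beta}/2$, and (18) and (19) give $\|G_m\|_{\mathcal H_m}\le C\eta\Lambda_1$. But (21) gives $\|G_m\|_{\mathcal H_m}\ge c\delta/\sqrt W=c\Lambda_1$, a contradiction.

The events (E1–E3) do not involve the regularizer, so the bound holds simultaneously. ∎

**Remark A.1.** Under (A8), take $\delta^2=n^{-\gamma_{\ell_1}}$. By part 1 of Corollary 3, choice (i) also satisfies (16) at this $\delta$. There is room for a second, independent group $V$ built from that choice, and the proof applies to each group separately. Both endpoints then have squared error at least $cn^{-\gamma_{\ell_1}}$ on the same problem.

**Remark A.2.** Let $\tau\ge1/2$ and $\delta^2=n^{-a/(a+2\theta)}$. Then $W=n\delta^2\le M$, so choice (iii) satisfies (16) with $K=W$ and $\alpha=N=1$. Give the kernels in $V$ only the feature $\xi_m/3$, and use $\xi_m$ in place of $\xi_{m1}$ in (E3) and Step 6. Then (21) holds with $G_m'=G_m$, and case (iii), which does not use (22), is unchanged.

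In this problem $\|f_m\|_n=\|f_m\|_{\mathcal H_m}/3$ for every $m$ and $f_m$. Symmetric convex penalties that increase with both norms therefore belong to cvx, and their squared error is at least $cn^{-a/(a+2\theta)}$.

### A.4 Proof of Corollary 3

By (11), it suffices to compare effective dimensions at polynomial $\delta$.

For part 1, we have $\theta\le1<\beta$, so $\mathcal N_{\ell_2}=M\delta^{-s}$. Since $\nu_{\ell_1}<1$, the term $H_{\ell_1}$ is polynomially smaller. So is $T\le Md^{bs}$, because $\delta^{-1}\ge d^{a/2}$ and $a/2-b=\beta-\theta>0$.

If $\beta s\le1$, all three $\nu_F$ equal $\nu_0$. This proves part 3.

If $\beta s>1$, then $\nu_{\rm en}<\nu_{\ell_1}=s\theta$. Since $\gamma_H$ is strictly decreasing, $\gamma_{\rm en}>\gamma_{\ell_1}$ exactly when $T$ is polynomially smaller than $H_{\ell_1}$ at the solution of $H_{\ell_1}=n\delta^2$. Put $\tau_0=1/(a+s(\beta+b))$.

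- If $\tau\le\tau_0$, then $d\asymp M$, $T\asymp M^{1+bs}$ and $H_{\ell_1}\ge cM^{s(\beta+b)}$. The improvement is strict, and the second condition in (5) holds.
- If $\tau>\tau_0$, then $d=n^{\tau_0}$ and $H_{\ell_1}/T=d^{s(\beta-1)}/\min(M,d^{1+b})^{1-s}$. This ratio grows polynomially exactly under (5). ∎

## Appendix B. Proofs of Lemmas 6 and 7

**Proof of Lemma 6.** Drop the index $m$. If $h\ge3r$, the left side is at least

$$
(2h/3)^p-(h/3)^p\ge h^p/9\ge h^2(\bar r+h)^{p-2}/9.
$$

Otherwise $t=\|f^*+\Delta\|_{\mathcal H}\le4r$. By concavity, the slope of $z\mapsto z^{p/2}$ between $r^2$ and $t^2$ lies in $[r^{p-2}/5,\,r^{p-2}]$. Since $t^2-r^2=h^2+2\langle f^*,\Delta\rangle_{\mathcal H}$,

$$
t^p-r^p\ge\tfrac15r^{p-2}h^2-2r^{p-2}|\langle f^*,\Delta\rangle_{\mathcal H}|.
$$

Finally, Cauchy–Schwarz and (A3, A4) give $|\langle f^*,\Delta\rangle_{\mathcal H}|\le r\min\{3r,C_1\|\Delta\|\}$. ∎

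**Proof of Lemma 7.** Let $e_i$ be fixed vectors in a Hilbert space, and let $\epsilon_i$ be independent and centered with $|\epsilon_i|\le L$. McDiarmid's inequality gives

$$
P\Big(\Big\|\sum_i\epsilon_ie_i\Big\|>L(1+\sqrt{2t})\Big(\sum_i\|e_i\|^2\Big)^{1/2}\Big)\le e^{-t}.\tag{23}
$$

By a union bound, the worst-case Rademacher complexity of $\{\|f\|_{\ell_1}\le1\}$ is $\mathcal R_n\le C\sqrt{\log n/n}$.

Theorem 1 of Srebro et al. (2010) implies the following for a bounded nonnegative loss with Lipschitz derivative. With probability at least $1-e^{-t}$, uniformly over the class, the risk is at most twice the empirical risk plus $C(\mathcal R_n^2\log^3n+t/n)$. Apply this to a loss equal to $z^2$ on $[-1,1]$. Homogeneity then gives (6).

Next, let $P_{m,N}$ project onto the top $N$ eigenvectors of $\Sigma_m$. Use Ky Fan's principle, and then Bernstein's inequality for variables in $[0,1]$. With a union bound over $m\le M$ and $N\le n$,

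$$
\sum_{k>N}\hat\mu_{k,m}\le\frac1n\sum_i\|(\mathrm{Id}-P_{m,N})k_m(x_i,\cdot)\|_{\mathcal H_m}^2\le C\Big((N+1)^{1-1/s}+\frac{\log n}n\Big).\tag{24}
$$

For $N>n$ the eigenvalue sum vanishes.

Condition on the inputs. In $(\mathbb R^n,\langle\cdot,\cdot\rangle_n)$, let $P$ project onto the span of the evaluations of the ranges of all the $\hat P_m$. Let $A_m$ apply $\mathrm{Id}-\hat P_m$, then evaluation at the inputs, then $\mathrm{Id}-P$. We have

$$
\langle\epsilon,f\rangle_n=\langle P\epsilon,f\rangle_n+\sum_m\langle A_m^*\epsilon,(\mathrm{Id}-\hat P_m)f_m\rangle_{\mathcal H_m}.
$$

By (23), for each $A\in\{P,A_1,\dots,A_M\}$ the vector $A^*\epsilon$ has norm at most $C\|A\|_{\rm HS}\sqrt{\log n/n}$. Since $\|P\|_{\rm HS}^2\le\sum_mN_m$ and $\|A_m\|_{\rm HS}^2\le\sum_{k>N_m}\hat\mu_{k,m}$, (24) proves (7).

Finally, (24) with $N=\lfloor N_m/2\rfloor$ gives $\hat\mu_{N_m+1,m}\le C((N_m+1)^{-1/s}+\log n/n)$. For a unit vector $e$ in the range of $\mathrm{Id}-\hat P_m$, (A3, A4) and (6) give

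$$
\langle f_m^*,e\rangle_{\mathcal H_m}\le C_1r_m\|e\|\le C_1r_m(2\hat\mu_{N_m+1,m}+Cv^2)^{1/2}.
$$

This proves (8). ∎

## Appendix C. Proofs of Theorem 4 and Corollary 5

**Proof of Theorem 4.**

*Step 1: good weights exist.* By (4), the map $\sum_{m'}f_{m'}\mapsto f_m$ extends to an operator $R_m$ on $L_2(\Pi)$ of norm at most $C_4^{-1/2}$. Since $\operatorname{tr}\Sigma_m\le1$, the map

$$
f\mapsto\mathrm E[(R_mf)(X)k_m(X,\cdot)]
$$

from $L_2(\Pi)$ to $\mathcal H_m$ has squared Hilbert–Schmidt norm at most $C_4^{-1}$. It therefore has the form $f\mapsto\mathrm E[f(X)w(X)]$, where

$$
\mathrm E\|w(X)\|_{\mathcal H_m}^2\le C_4^{-1},\qquad\mathrm E[w(X)\otimes k_{m'}(X,\cdot)]=\mathbf 1_{\{m'=m\}}\Sigma_m.
$$

Take $w_i=w(x_i)\mathbf 1\{\|w(x_i)\|_{\mathcal H_m}\le\sqrt n\}$. The truncation changes the second expectation by at most $C/\sqrt n$ in Hilbert–Schmidt norm.

We use Bernstein's inequality in Hilbert space (Steinwart and Christmann, 2008, Theorem 6.14). For $t\ge1$, an average of $n$ i.i.d. centered vectors with norm at most $U$ and second moment at most $\sigma^2$ has norm at most $C(\sigma\sqrt{t/n}+Ut/n)$, with probability at least $1-e^{-t}$.

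With $t=C\log n$, this inequality bounds every Hilbert–Schmidt norm in $J_m$ by $Cn^{-1/2}\log n$. It also gives $\|\hat\Sigma_m-\Sigma_m\|_{\rm HS}\le C\sqrt{\log n/n}$ and $n^{-1}\sum_i\|w_i\|_{\mathcal H_m}^2\le C\log n$. Hence, with high probability,

$$
\min J_m\le Cn^{-1}\log^2n\qquad\text{for all }m.
$$

*Step 2: the component sizes.* The minimizing weights depend only on the inputs. By (23) and $\|f^*\|_{\ell_1}\le C$, with high probability they satisfy

$$
\Big\|\frac1n\sum_iy_iw_i-\Sigma_mf_m^*\Big\|_{\mathcal H_m}\le Cn^{-1/2}\log^{3/2}n\le v\qquad\text{for all }m.
$$

By (A3, A4), $r_m\le C_1\|f_m^*\|$. Also $\|f_m^*\|^2\le r_m\|\Sigma_mf_m^*\|_{\mathcal H_m}$. Thus $C_1^{-2}r_m\le\|\Sigma_mf_m^*\|_{\mathcal H_m}\le r_m$, and consequently

$$
N_m+1\asymp(1+r_m/v)^{2s/(2+s)},\qquad N_m=0\ \text{ if }r_m<v.\tag{25}
$$

*Step 3: the final fit.* Condition on the first half and apply Lemma 7 to the second. By (25), $t_m\ge cv^{(1-s)/(2+s)}\ge\sqrt{\log n/n}$. So twice the coefficient of $\|(\mathrm{Id}-\hat P_m)f_m\|_{\mathcal H_m}$ in (7) is at most $vt_m$.

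Compare the objective at $\tilde f$ and at $f^*$. With $\Delta=\tilde f-f^*$, the triangle inequality gives

$$
\|\Delta\|_n^2+v^2\|\tilde f\|_{\ell_1}^2\le v\Big(\sum_mN_m\Big)^{1/2}\|\Delta\|_n+2v\sum_mt_m\|(\mathrm{Id}-\hat P_m)f_m^*\|_{\mathcal H_m}+Cv^2.
$$

Now (6), (8) and (25) yield

$$
\begin{aligned}
\|\Delta\|^2&\le Cv^2\Big(1+\sum_mN_m\Big)+Cv\sum_mr_m(N_m+1)^{-(2-s)/(2s)}\\
&\le Cv^2\Big[1+\sum_m\min\{r_m/v,\ (r_m/v)^{2s/(2+s)}\}\Big].
\end{aligned}
$$

Use $r_m/v\le C\sqrt n\,m^{-\beta}$ and split the sum at $m=n^{1/(2\beta)}$. The first part is at most $Cn^{1-\gamma_*}\log n$. The second is empty if $\tau<1/(2\beta)$, and otherwise is at most $Cn^{1/(2\beta)}\le Cn^{1-\gamma_*}$. This proves the upper bound.

*Step 4: the converse.* Let $K$ be $1$ or $\lfloor\min(M,n^{1/(2\beta)})\rfloor$, and let $N=\lceil(nK^{-2\beta})^{s/(2+s)}\rceil$. Use the kernels of Section A.3 with $V=\{1,\dots,K\}$ and all signs independent. For $\sigma\in\{\pm1\}^{K\times N}$ and a small constant $c_0$, set

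$$
f_m^*=c_0K^{-\beta}\Big(\xi_m/3+\mu N^{-1/2}\sum_j\sigma_{mj}\xi_{mj}\Big)\qquad(m\le K),
$$

and $f_m^*=c_0M^{-\beta}\xi_m/3$ for $m>K$. Then $\|f^*\|_\infty\le1/2$. Let $Y\in\{\pm1\}$ have conditional mean $f^*(X)$. All the assumptions hold, with $C_1=4$.

Each $\xi_{mj}$ has squared coefficient of order $c_0^2/n$. Changing one sign of $\sigma$ thus changes the law of the sample by at most $Cc_0^2$ in Kullback–Leibler divergence. For small $c_0$, Pinsker's inequality shows that, under a uniform $\sigma$, any estimator gets each sign wrong with probability at least $1/4$. This is Assouad's argument.

For some $\sigma$, at least $KN/8$ signs are therefore wrong with probability at least $1/8$. By orthogonality, the squared error is then at least

$$
cKN/n\asymp K^{1-2\beta s/(2+s)}n^{-2/(2+s)}.
$$

The larger of the values for the two choices of $K$ has order $n^{-\gamma_*}$. ∎

**Proof of Corollary 5.** Put $\nu_*=1+s(1/2-\beta)$. If $\nu_*\le0$, then $\gamma_*=2/(2+s)$ and the first claim is immediate.

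Otherwise $\delta^2=n^{-\gamma_*}$ solves $\mathcal N_*\asymp n\delta^2$, where

$$
\mathcal N_*=\delta^{-s}K^{\nu_*},\qquad K=\min\{M,\delta^{-2/(2\beta-1)}\}.
$$

If $d=M$, then $K=d$ and $H_{\rm cvx}/\mathcal N_*=d^{sb/2}$. If $d<M$, then $d\le K\le\min(M,d^{1+b})$, and

$$
T/\mathcal N_*\ge\big(d^{b/2}(K/d)^{\beta-3/2}\big)^s\ge d^{\,sb\min(1/2,\,\beta-1)}.
$$

In both cases $\mathcal N_{\rm cvx}$ is polynomially larger than $\mathcal N_*$, so $\gamma_{\rm cvx}<\gamma_*$.

For $\tau\ge1/2$ we have $\gamma_T=a/(a+2\theta)$, since $W=n\delta^2\le M$ at this exponent. If $\nu_0\le0$, then $\gamma_H(\nu_{\rm cvx})=2/(2+s)$. If $\nu_0>0$, then

$$
\frac2{2+s}>\gamma_H(\nu_0)\ge\frac a{a+1+bs}>\gamma_T.
$$

This gives the formula for $\gamma_{\rm cvx}$. The formula for $\gamma_*$ follows from its definition. ∎
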